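# Tight Rates for the Convergence of AdaBoost to the Optimal Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBoost drives the exponential loss to its infimum on every training set, whether or not the data are separable. We determine the worst-case number of rounds to accuracy $\varepsilon$ for every class of weak hypotheses. It is $\Theta(1/(\gamma^2\varepsilon))$, where $\gamma$ is the smallest margin of a separable labelled subset of the instances. For $m$ examples and hypotheses with values in $\{-1,0,1\}$, this gives $2m^{m+2}/\varepsilon$ rounds and proves a conjecture of Mukherjee, Rudin and Schapire, whose $1/\varepsilon$ rate has a doubly exponential constant. The new constant is optimal up to a factor $m^{o(m)}$. We also determine the asymptotic constant of a fixed training set within a factor of four, and the worst-case rates for decision stumps.

## 1 Introduction

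AdaBoost (Freund and Schapire, 1997) is greedy coordinate descent on the exponential loss. If the training set is separable with $\ell_1$-margin $\gamma$, it reduces the loss to $\varepsilon$ in $O(\ln(1/\varepsilon)/\gamma^2)$ rounds. Without separability the loss still tends to its infimum (Collins et al., 2002). However, the coefficients may have to diverge, and analyses of coordinate descent based on bounded level sets do not apply.

Mukherjee, Rudin and Schapire (2013) proved rates that need no assumption on the data. For $m$ examples and weak hypotheses with values in $\{-1,0,1\}$, they obtain two bounds on the number of rounds needed to come within $\varepsilon$ of the optimal loss:
$$2^{2^{O(m\ln m)}}\,\varepsilon^{-1}\qquad\text{and}\qquad 2^{O(m\ln m)}\,\varepsilon^{-(5+o(1))}.$$
Their lower bounds, on two different training sets, are $\Omega(1/\varepsilon)$ and $\Omega(2^m\ln(1/\varepsilon)/\ln m)$. They conjectured that
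$$2^{O(m\ln m)}\,\varepsilon^{-(1+o(1))} \tag{1}$$
rounds always suffice.

We prove this conjecture as part of a characterization of the rate by one geometric quantity, the *hereditary width* $\gamma$ of the hypothesis class.

- For every class of rank at least two and every $\varepsilon\le1/100$, the worst-case number of rounds lies between $1/(50\gamma^2\varepsilon)$ and $2/(\gamma^2\varepsilon)$. The upper bound extends to approximate weak learners and to other losses, including the logistic loss.
- For values in $\{-1,0,1\}$, at most $2m^{m+2}/\varepsilon$ rounds are needed, which proves (1) without the $o(1)$. An unweighted training set with $\pm1$ hypotheses requires $m^{(1-o(1))m}/\varepsilon$ rounds.
- On every fixed training set whose optimal loss is positive and not attained, we determine the leading constant of the $1/t$ rate within a factor of four.
- For decision stumps on $n$ instances, the worst case is $\Theta(n^2/\varepsilon)$ rounds with one feature, $\Theta(n^4/\varepsilon)$ with two, and $2^{\Theta(n)}/\varepsilon$ with three.

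**Motivation.** A single instance that occurs with both labels destroys separability. A single hypothesis that is correct on a few examples and abstains elsewhere destroys the existence of a minimizer. A general rate has to cover both effects at once. Our results show that its dependence on the hypothesis class is already determined by the separable case.

**Complexity Constants and Curvature.** Earlier $1/\varepsilon$ rates use strong convexity of the loss on the examples that cannot be separated. Their margins can be exponentially large in $m$, so the curvature can be doubly exponentially small. We instead bound the suboptimality by the first power of the gradient norm, with a constant that involves no curvature. For the exponential loss such an inequality is known in the theory of scaling problems (Bürgisser et al., 2019). Section 7 gives the details of this and other connections.

**Notation.** We write $e_j$ for the $j$-th coordinate vector and $M_I$ for the submatrix of $M$ with rows in $I$. Inequalities between vectors hold entrywise. All proofs are in the Appendix.

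## 2 AdaBoost as Coordinate Descent

Let $X$ be a set of $n$ instances and let $h_1,\dots,h_N:X\to[-1,1]$ be the weak hypotheses. We collect them in the matrix $A\in[-1,1]^{X\times N}$ with $A_{xj}=h_j(x)$, and assume $A\ne0$.

A *training set on $X$* consists of examples $(x_i,y_i)\in X\times\{\pm1\}$, $i=1,\dots,m$, with weights $p_i>0$ that sum to one. It is *unweighted* if all $p_i=1/m$. Its feature matrix is $M_{ij}=y_ih_j(x_i)$, and $(M\lambda)_i$ is the margin of example $i$ under the coefficients $\lambda\in\mathbb R^N$. The objective and its optimal value are
$$L(\lambda)=\sum_{i=1}^m p_i\,e^{-(M\lambda)_i},\qquad L^\star=\inf_{\lambda}L(\lambda).$$

> **Algorithm 1: AdaBoost with a weak learner of quality $\delta\in(0,1]$**
>
> Set $\lambda_0=0$. For $t=0,1,\dots$:
> 1. Let $D_t(i)=p_ie^{-(M\lambda_t)_i}/L(\lambda_t)$.
> 2. Find $j_t$ such that $r_t=(M^\top D_t)_{j_t}$ satisfies $|r_t|\ge\delta\|M^\top D_t\|_\infty$.
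> 3. Let $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$ and $\lambda_{t+1}=\lambda_t+\alpha_te_{j_t}$.

Unless stated otherwise, $\delta=1$ and ties are broken arbitrarily. We exclude the trivial case $|r_t|=1$, in which one hypothesis or its negation is perfect. Write $L_t=L(\lambda_t)$ and $\varepsilon_t=L_t-L^\star$.

Since $e^{-\alpha u}\le\cosh\alpha-u\sinh\alpha$ for $|u|\le1$, and $r_t=\tanh\alpha_t$, we have the standard guarantee (Schapire and Singer, 1999)
$$L_{t+1}\le \frac{L_t}{\cosh\alpha_t}=L_t\sqrt{1-r_t^2}. \tag{2}$$
As $\nabla L(\lambda_t)=-L_tM^\top D_t$, it follows that
$$\varepsilon_t-\varepsilon_{t+1}\ge\frac{\delta^2\|\nabla L(\lambda_t)\|_\infty^2}{2L_t}. \tag{3}$$

## 3 The Hereditary Width

**Definition 1.** The *hereditary width* of $A$ is
$$\gamma=\gamma(A)=\min\big\{\|A^\top d\|_\infty:\ \|d\|_1=1,\ \text{the rows of }A_{\operatorname{supp}(d)}\text{ are linearly independent}\big\}.$$

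The minimum is over a finite union of compact sets on which $A^\top d\neq0$. It is therefore attained, and $0<\gamma\le1$.

For a fixed independent set of instances, the minimum over $d$ is an $\ell_1$ version of the minimal intrinsic directional width of the atoms $\pm h_j$ (Locatello et al., 2017). We also minimize over subsets of instances, because AdaBoost's weights can concentrate on a subset.

**Properties.** The *margin* of a training set is $\max_{\|\lambda\|_1\le1}\min_i(M\lambda)_i$. The training set is *separable* if its margin is positive.

**Lemma 2.**

(a) *$\gamma(A)$ is the smallest margin of a separable training set on $X$.*

(b) *If $A$ has entries in $\{-1,0,1\}$ and rank $\rho$, then $\gamma(A)^{-2}\le\rho^{\rho+2}$.*

## 4 Convergence Rates

Our upper bounds rest on the following inequality. It requires neither a minimizer nor a bound on $\|\lambda\|$.

**Lemma 3.** *Let $\ell:\mathbb R\to[0,\infty)$ be convex, differentiable and non-increasing, and let $L_\ell(\lambda)=\sum_ip_i\ell((M\lambda)_i)$. Suppose that the margins $z=M\lambda$ satisfy $\ell(z_i)\le\beta|\ell'(z_i)|^a$ for all $i$, where $\beta>0$ and $a\in(0,1]$. Then*
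$$L_\ell(\lambda)-\inf L_\ell\le\beta\left(\frac{\|\nabla L_\ell(\lambda)\|_\infty}{\gamma}\right)^{a}.$$

The proof lowers the example weights until $\lambda$ is an exact minimizer. The width controls how much weight must be removed.

**The exponential loss.** Here Lemma 3 applies at every point, with $a=\beta=1$.

**Theorem 4.** *On every training set on $X$, Algorithm 1 satisfies*
$$\varepsilon_t\le\frac{2}{\delta^2\gamma^2t+2}\qquad\text{for all }t\ge0.$$
*Moreover, for $\varepsilon\in(0,1]$ we have $\varepsilon_t\le\varepsilon$ as soon as*
$$t\ge\frac{2}{\delta^2\gamma^2}\left(\frac{L^\star}{\varepsilon}+\ln\frac1\varepsilon\right).$$

The second bound has the classical logarithmic form when $L^\star=0$. The proof uses the algorithm only through (3), so it also covers exact line search and corrective updates.

For a given training set we may take $X$ to be the instances that occur in it, so that $\rho\le\min\{m,N\}$. Lemma 2(b) then proves conjecture (1).

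**Corollary 5.** *If the hypotheses take values in $\{-1,0,1\}$, AdaBoost comes within $\varepsilon$ of the optimal loss in at most $2\rho^{\rho+2}/\varepsilon\le2m^{m+2}/\varepsilon$ rounds.*

**Other losses.** The same constant governs gradient boosting with smooth losses.

**Theorem 6.** *Let $\ell$ be as in Lemma 3, with $\kappa$-Lipschitz derivative. Suppose that $\ell(z)\le\beta|\ell'(z)|^a$ whenever $\ell(z)\le\ell(0)/\min_ip_i$. Starting from $\lambda_0=0$, choose $j_t$ with $|\partial_{j_t}L_\ell(\lambda_t)|\ge\delta\|\nabla L_\ell(\lambda_t)\|_\infty$. Let $\lambda_{t+1}$ be any point whose loss is at most that of $\lambda_t-\kappa^{-1}\partial_{j_t}L_\ell(\lambda_t)e_{j_t}$. Then, for $t\ge1$,*
$$L_\ell(\lambda_t)-\inf L_\ell\le\left(\frac{2\kappa\beta^{2/a}}{\delta^2\gamma^2t}\right)^{a/(2-a)}.$$

For the logistic loss $\ell(z)=\ln(1+e^{-z})$ we have $\kappa=1/4$ and $|\ell'|=1-e^{-\ell}\ge\ell/(1+\ell)$. On an unweighted training set we can therefore take $a=1$ and $\beta=1+m\ln2$. The suboptimality is then at most $(1+m\ln2)^2/(2\delta^2\gamma^2t)$, so (1) holds for logistic boosting too. We do not claim that the extra factor of order $m^2$ is necessary.

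## 5 Lower Bounds

### 5.1 Every hypothesis class

Let $T(A,\varepsilon)$ be the largest number of rounds that AdaBoost needs to reach $\varepsilon_t\le\varepsilon$, over all training sets on $X$.

**Theorem 7.** *For every $A$ of rank at least two and every $\varepsilon\in(0,1/100]$,*
$$\frac{1}{50\,\gamma(A)^2\,\varepsilon}\le T(A,\varepsilon)\le\frac{2}{\gamma(A)^2\,\varepsilon}.$$
*The lower bound uses at most $\operatorname{rank}(A)+1$ weighted examples. It holds however the hypotheses are selected in step 2.*

The hard training set has only one instance with conflicting labels. By Lemma 2(a), a family of classes admits a $\operatorname{poly}(n)/\varepsilon$ rate on all data exactly when all of its separable training sets have margin at least $1/\operatorname{poly}(n)$.

### 5.2 A fixed training set

Tucker's theorem (Tucker, 1956) states that for every real matrix $M$ there are vectors $q$ and $\eta$ with
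$$q\ge0,\qquad M^\top q=0,\qquad M\eta\ge0,\qquad q+M\eta>0.$$
Since $\langle q,M\eta\rangle=0$, the sets $F=\operatorname{supp}(q)$ and $Z=\operatorname{supp}(M\eta)$ partition the examples. The partition does not depend on the choice of $q$ and $\eta$. The set $F$ is the *hard core* of Telgarsky (2012), and the finite margin set of Mukherjee et al. (2013).

If $F$ is empty the data are separable, and if $Z$ is empty a minimizer exists. Linear convergence is known in both cases. In the remaining case, define
$$\gamma_0=\max\Big\{\min_{i\in Z}(M\eta)_i:\ \|\eta\|_1\le1,\ M_F\eta=0\Big\}>0.$$

**Theorem 8.** *If $F$ and $Z$ are both non-empty, then $L^\star>0$ and AdaBoost satisfies*
$$\frac{L^\star}{2\gamma_0^2}\le\limsup_{t\to\infty}\,t\,\varepsilon_t\le\frac{2L^\star}{\gamma_0^2}.$$

Thus the order $1/t$ cannot be improved on any such training set. The curvature on the hard core appears in neither bound.

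### 5.3 Binary hypotheses

Corollary 5 has the correct leading term in its exponent.

**Theorem 9.** *There is a function $c(m)=m^{(1-o(1))m}$ such that the following hold for all large $m$, with hypotheses taking values in $\{\pm1\}$.*

(a) *For every $\varepsilon\le1/100$, there is a training set with at most $m$ weighted examples on which AdaBoost needs at least $c(m)/\varepsilon$ rounds.*

(b) *There is an unweighted training set with $m$ examples on which AdaBoost needs at least $c(m)/\varepsilon$ rounds for all sufficiently small $\varepsilon$.*

## 6 Rates for Decision Stumps

Let $X\subset\mathbb R^\nu$. A decision stump predicts $+1$ if $x^{(k)}>c$ and $-1$ otherwise, for a feature $k$ and a threshold $c\in\mathbb R$. Let $T_\nu(n,\varepsilon)$ be the maximum of $T(A,\varepsilon)$ over sets $X$ of at most $n$ points, where $A$ consists of all stumps on $X$.

**Theorem 10.** *For $n\ge4$ and $\varepsilon\le1/100$,*
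$$T_1(n,\varepsilon)=\Theta(n^2/\varepsilon),\qquad T_2(n,\varepsilon)=\Theta(n^4/\varepsilon),$$
*and for $\nu\ge3$,*
$$\frac{4^{\lfloor n/4\rfloor}}{50\,\varepsilon}\le T_\nu(n,\varepsilon)\le\frac{2n^3\nu^{n-1}}{\varepsilon}.$$

An exponential dependence on the number of instances therefore occurs for the simplest weak learner in common use, already with three features.

## 7 Relation to Prior Analyses of Boosting

Collins et al. (2002) prove convergence to $L^\star$ without a rate. Rätsch et al. (2002) obtain linear convergence when the minimum is attained.

The closest works are Mukherjee et al. (2013) and Telgarsky (2012). Both prove $O(1/\varepsilon)$ rates by splitting the examples into $F$ and $Z$, and both give examples that require $\Omega(1/\varepsilon)$ rounds. Their constants involve the curvature of the loss on $F$. Theorem 8 uses the same decomposition and shows that the curvature term is of lower order. Theorem 4 avoids the decomposition altogether. Mukherjee et al. also prove a bound of $13B^6/\varepsilon^5$ rounds against any comparator of $\ell_1$-norm $B$, and conjecture that it can be improved. That separate conjecture is neither used nor addressed here.

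Width constants give linear rates for matching pursuit (Locatello et al., 2017) and for gradient boosting (Lu and Mazumder, 2020) on strongly convex objectives. The sublinear rates in those papers depend on the size of the iterates or of a level set. The constants in Theorems 4 and 6 involve no bound on the coefficients.

For the exponential loss, and up to the choice of norm, Lemma 3 is the commutative case of the quantitative duality theorem of Bürgisser et al. (2019). Their *weight margin* is a Euclidean analogue of $\gamma$. We claim no novelty for that case of the lemma, or for the device of splitting off a balanced part of the weights. Our proof is self-contained and also covers other losses. To our knowledge the consequence for conjecture (1) had not been noticed, and Theorems 7–10 are new.

The lower bounds control the sum of squared step sizes by the decrease of the loss. Bickel et al. (2006) and Bartlett and Traskin (2007) use such estimates to prove convergence. Mukherjee et al. derive lower bounds that are linear in the norm of a near-optimal solution, whereas ours are quadratic in the distance travelled and gain a factor $1/\varepsilon$. Theorem 9 uses the ill-conditioned matrices of Alon and Vũ (1997). The jump between two and three features parallels the one between matrix scaling (Linial et al., 2000) and three-dimensional array scaling, whose weight margin is exponentially small (Franks and Reichenbach, 2021).

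## Appendix A: Proofs of the Main Results

### A.1 A decomposition of the weights

**Lemma 11.** *Let $M$ be the feature matrix of a training set on $X$. For every $w\ge0$ there is a vector $u$ with*
$$0\le u\le w,\qquad M^\top u=0,\qquad \|w-u\|_1\le\|M^\top w\|_\infty/\gamma.$$

*Proof.* Choose $u$ to maximize $\sum_iu_i$ subject to $0\le u\le w$ and $M^\top u=0$. Let $v=w-u$ and $P=\operatorname{supp}(v)$. We may assume $v\ne0$.

No non-zero $q\ge0$ supported in $P$ has $M^\top q=0$, since a small multiple of it could be added to $u$. Hence the polyhedron
$$Q=\{q\ge0:\ \operatorname{supp}(q)\subseteq P,\ M^\top q=M^\top w\}$$
is bounded. It contains $v$. Let $q$ be a vertex of $Q$ that maximizes $\sum_iq_i$.

The rows of $M$ in the support of a vertex are linearly independent. They are therefore signed copies of linearly independent rows of $A$. Definition 1, applied to the vector with entries $d_{x_i}=y_iq_i/\|q\|_1$ for $i\in\operatorname{supp}(q)$, gives
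$$\gamma\|v\|_1\le\gamma\|q\|_1\le\|M^\top q\|_\infty=\|M^\top w\|_\infty.\qquad\square$$

### A.2 Proof of Lemma 2

(a) By the minimax theorem, the margin of a training set equals $\min_D\|M^\top D\|_\infty$, where $D$ ranges over probability vectors. If the training set is separable, the only $u\ge0$ with $M^\top u=0$ is $u=0$. Lemma 11 with $w=D$ then gives $\|M^\top D\|_\infty\ge\gamma$.

Conversely, let $d$ attain the minimum in Definition 1, and label each $x\in\operatorname{supp}(d)$ by $\operatorname{sign}(d_x)$. This training set is separable, because its rows are independent. The choice $D=|d|$ shows that its margin is at most $\gamma$.

(b) Let $d$ attain the minimum and let $k=|\operatorname{supp}(d)|\le\rho$. Choose an invertible $k\times k$ submatrix $B$ of $A_{\operatorname{supp}(d)}$. Restricting $d$ to its support, let $b=B^\top d$, so that $\|b\|_2\le\sqrt k\,\gamma$.

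We have $|\det B|\ge1$, and each row of $B$ has Euclidean norm at most $\sqrt k$. Cramer's rule and Hadamard's inequality give $|d_x|\le k^{k/2}\gamma$. Summing over $x$ yields $1\le k^{k/2+1}\gamma$. $\square$

### A.3 Upper bounds

*Proof of Lemma 3.* Let $w_i=p_i|\ell'(z_i)|$, so that $\nabla L_\ell(\lambda)=-M^\top w$. Take $u$ from Lemma 11 and write $u_i=\theta_iw_i$ with $\theta_i\in[0,1]$.

The convex function
$$\tilde L(\lambda')=\sum_i\theta_ip_i\,\ell((M\lambda')_i)$$
is at most $L_\ell$ everywhere. Its gradient at $\lambda$ is $-M^\top u=0$. Hence $\inf L_\ell\ge\inf\tilde L=\tilde L(\lambda)$.

Put $\pi_i=(1-\theta_i)p_i$. Then $\sum_i\pi_i\le1$ and $\pi_i|\ell'(z_i)|=w_i-u_i$. The function $s\mapsto s^a$ is concave and vanishes at zero, so Jensen's inequality gives
$$L_\ell(\lambda)-\inf L_\ell\le\sum_i\pi_i\ell(z_i)\le\beta\sum_i\pi_i|\ell'(z_i)|^a\le\beta\|w-u\|_1^a.$$
Lemma 11 completes the proof. $\square$

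*Proof of Theorem 4 and Corollary 5.* The sequence $\varepsilon_t$ is non-increasing, so we may assume that all terms considered are positive. Lemma 3 and (3) give
$$\varepsilon_t-\varepsilon_{t+1}\ge\frac{\delta^2\gamma^2\varepsilon_t^2}{2L_t}. \tag{4}$$
Since $L_t\le1$,
$$\frac1{\varepsilon_{t+1}}-\frac1{\varepsilon_t}\ge\frac{\varepsilon_t-\varepsilon_{t+1}}{\varepsilon_t^2}\ge\frac{\delta^2\gamma^2}2.$$
Summing and using $\varepsilon_0\le1$ proves the first bound.

For the second bound, the function $\Phi(s)=L^\star/s+\ln(1/s)$ is convex and decreasing, and $-\Phi'(\varepsilon_t)=L_t/\varepsilon_t^2$. By (4), $\Phi(\varepsilon_{t+1})-\Phi(\varepsilon_t)\ge\delta^2\gamma^2/2$. Since $\Phi(\varepsilon_0)\ge0$, the stated condition on $t$ implies $\Phi(\varepsilon_t)\ge\Phi(\varepsilon)$, and so $\varepsilon_t\le\varepsilon$.

For $\delta=1$, the first bound and $\gamma\le1$ give $\varepsilon_t\le\varepsilon$ at $t=\lfloor2/(\gamma^2\varepsilon)\rfloor$. Together with Lemma 2(b), this proves the corollary. $\square$

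*Proof of Theorem 6.* In this proof $\varepsilon_t$ denotes the suboptimality for $L_\ell$. Each partial derivative of $L_\ell$ is $\kappa$-Lipschitz along its own coordinate, so
$$\varepsilon_t-\varepsilon_{t+1}\ge\frac{\delta^2\|\nabla L_\ell(\lambda_t)\|_\infty^2}{2\kappa}.$$
In particular $p_i\ell((M\lambda_t)_i)\le L_\ell(0)=\ell(0)$. Lemma 3 therefore applies, and gives $\|\nabla L_\ell(\lambda_t)\|_\infty\ge\gamma(\varepsilon_t/\beta)^{1/a}$.

Let $b=2/a-1\ge1$. By convexity of $s\mapsto s^{-b}$,
$$\varepsilon_{t+1}^{-b}-\varepsilon_t^{-b}\ge b\,\varepsilon_t^{-2/a}(\varepsilon_t-\varepsilon_{t+1})\ge\frac{\delta^2\gamma^2}{2\kappa\beta^{2/a}}.$$
Summing over $t$ proves the claim. $\square$

### A.4 Proof of Theorem 7

The upper bound was shown in A.3. The lower bound uses the fact that AdaBoost moves slowly once little loss remains to be removed.

**Lemma 12.** *Suppose that $0<\varepsilon_s\le L^\star/3$. Then, for any selection of hypotheses and all $t\ge s$,*
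$$t-s\ge\frac{L^\star\,\|\lambda_t-\lambda_s\|_1^2}{3\varepsilon_s}.$$

*Proof.* By (2),
$$\sum_{\tau=s}^{t-1}\ln\cosh\alpha_\tau\le\ln\frac{L_s}{L^\star}\le\frac{\varepsilon_s}{L^\star}\le\frac13.$$
Concavity gives $\tanh\alpha\ge3\alpha/4$ on $[0,1]$. Integrating, $\ln\cosh\alpha\ge3\alpha^2/8$ for $|\alpha|\le1$. In particular $\ln\cosh1>1/3$, so every $|\alpha_\tau|$ is at most one, and $\sum_\tau\alpha_\tau^2\le3\varepsilon_s/L^\star$. The claim follows from $\|\lambda_t-\lambda_s\|_1^2\le(t-s)\sum_\tau\alpha_\tau^2$. $\square$

**The training set.** Let $d$ attain the minimum in Definition 1 and let $I=\operatorname{supp}(d)$. If $|I|=1$, add an instance to $I$ so that the rows stay independent. This is possible because the rank is at least two.

Let $x_0\in I$ minimize $|d_x|$. Put $I'=I\setminus\{x_0\}$ and $\sigma=\sum_{x\in I'}|d_x|$. Then $|d_{x_0}|\le1/2\le\sigma$, and $d_x\neq0$ on $I'$.

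Give each of the examples $(x_0,+1)$ and $(x_0,-1)$ weight $(1-3\varepsilon)/2$. For $x\in I'$, give $(x,\operatorname{sign}d_x)$ weight $3\varepsilon|d_x|/\sigma$. With $f=A\lambda$,
$$L(\lambda)=(1-3\varepsilon)\cosh f_{x_0}+3\varepsilon\sum_{x\in I'}\frac{|d_x|}{\sigma}\,e^{-\operatorname{sign}(d_x)f_x}.$$
By independence, $f$ can take arbitrary values on $I$. Hence $L^\star=1-3\varepsilon\ge0.97$ and $\varepsilon_0=3\varepsilon$.

**The number of rounds.** Suppose that $\varepsilon_t\le\varepsilon$, and let $f=A\lambda_t$. Then $0.97f_{x_0}^2/2\le\varepsilon$, so $|f_{x_0}|\le0.15$. The sum over $I'$ is at most $1/3$, so Jensen's inequality gives $\sum_{x\in I'}d_xf_x\ge\sigma\ln3$. Consequently,
$$\gamma\|\lambda_t\|_1\ge\langle d,A\lambda_t\rangle\ge\tfrac12\ln3-0.075>0.45.$$
Lemma 12 with $s=0$ yields
$$t\ge\frac{0.97\cdot0.45^2}{9\gamma^2\varepsilon}>\frac1{50\gamma^2\varepsilon}.\qquad\square$$

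### A.5 Proof of Theorem 8

Split $L=L_F+L_Z$ according to the examples. Constants in this subsection may depend on the training set.

**The hard core.** On $V=\operatorname{range}(M_F)$, let $\phi(u)=\sum_{i\in F}p_ie^{-u_i}$. The convex set $\mathcal K=\{u\in V:\phi(u)\le1\}$ is compact. Indeed, its coordinates are bounded below, and $\sum_{i\in F}q_iu_i=0$ with all $q_i>0$ bounds them above.

Thus $\phi$ is strongly convex on $\mathcal K$ and has a unique minimizer $u^\star$ on $V$. Adding large multiples of $\eta$ to $\lambda$ sends $L_Z$ to zero and leaves $L_F$ unchanged. Hence $L^\star=\phi(u^\star)>0$.

Write
$$E_t=L_Z(\lambda_t)>0,\qquad G_t=L_F(\lambda_t)-L^\star\ge0,\qquad g_t=\|\nabla L(\lambda_t)\|_\infty,$$
so that $\varepsilon_t=E_t+G_t$. If $\eta$ attains $\gamma_0$, then
$$g_t\ge\langle-\nabla L(\lambda_t),\eta\rangle\ge\gamma_0E_t. \tag{5}$$
It follows that $\|\nabla L_F(\lambda_t)\|_\infty\le g_t+E_t\le(1+1/\gamma_0)g_t$.

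All vectors $M_F\lambda_t$ lie in $\mathcal K$. Strong convexity therefore bounds $G_t$ by a constant times the squared norm of the projection of $\nabla\phi(M_F\lambda_t)$ onto $V$. The map $M_F^\top$ is injective on $V$ and vanishes on $V^\perp$, so this norm is $O(\|\nabla L_F(\lambda_t)\|_\infty)$. For some $C\ge1$ we obtain
$$G_t\le Cg_t^2. \tag{6}$$

**Upper bound.** By (2) and $L^\star>0$, we have $\alpha_t\to0$ and $g_t=L_t|r_t|\to0$. Equations (5) and (6) then give $g_t\ge(1-o(1))\gamma_0\varepsilon_t$. Using (3) and $L_t\to L^\star$,
$$\frac1{\varepsilon_{t+1}}-\frac1{\varepsilon_t}\ge(1-o(1))\frac{\gamma_0^2}{2L^\star}.$$
Therefore $K:=\limsup_t t\varepsilon_t\le2L^\star/\gamma_0^2$.

**Lower bound.** Since $E_t=O(1/t)$, every margin on $Z$ is at least $\ln t-O(1)$. The vectors $M_F\lambda_t$ are bounded, so there are bounded vectors $\mu_t$ with $M_F\mu_t=M_F\lambda_t$. Applying the definition of $\gamma_0$ to $\lambda_t-\mu_t$ gives
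$$\sum_{s<t}|\alpha_s|\ge\|\lambda_t\|_1\ge\frac{\ln t}{\gamma_0}-O(1). \tag{7}$$

By (2),
$$\varepsilon_s-\varepsilon_{s+1}\ge L^\star\Big(1-\frac1{\cosh\alpha_s}\Big)=(1-o(1))\frac{L^\star\alpha_s^2}{2}.$$
Summation by parts gives
$$\sum_{s<t}(s+1)(\varepsilon_s-\varepsilon_{s+1})\le\sum_{s<t}\varepsilon_s\le(K+o(1))\ln t.$$
By the Cauchy–Schwarz inequality,
$$\Big(\sum_{s<t}|\alpha_s|\Big)^2\le\Big(\sum_{s<t}\frac1{s+1}\Big)\Big(\sum_{s<t}(s+1)\alpha_s^2\Big)\le\Big(\frac{2K}{L^\star}+o(1)\Big)\ln^2t.$$
Comparing with (7) proves $K\ge L^\star/(2\gamma_0^2)$. $\square$

The next subsection needs one more consequence of these estimates.

**Lemma 13.** *In the setting of Theorem 8, $M_F\lambda_t\to u^\star$, $\varepsilon_t/E_t\to1$, and $\varepsilon_{t+1}/\varepsilon_t\to1$.*

*Proof.* The first claim follows from $G_t\to0$ and strong convexity.

Let $c=1/(2C)$. By (3) and (6), $\varepsilon_{t+1}\le E_t+(1-c)G_t$. Each margin changes by at most $|\alpha_t|$ in round $t$, so $|\ln(E_{t+1}/E_t)|\le|\alpha_t|$. Hence $\xi_t=G_t/E_t$ satisfies
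$$\xi_{t+1}\le(1-c)e^{|\alpha_t|}\xi_t+\big(e^{|\alpha_t|}-1\big).$$
Since $\alpha_t\to0$, this forces $\xi_t\to0$. The remaining two claims follow. $\square$

### A.6 Proof of Theorem 9

Alon and Vũ (1997) prove that the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$. Take such an extremal matrix $B_0$ of order $n-1$, and let
$$B=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2B_0\end{pmatrix}\in\{\pm1\}^{n\times n}.$$
The Schur complement of the first entry is $-2B_0$. So $B$ is invertible, and $B^{-1}$ contains the block $-B_0^{-1}/2$. After permuting the rows of $B$, some row $d$ of $B^{-1}$ satisfies
$$\|B^\top d\|_\infty=1,\qquad \chi:=|d_n|\ge n^{(1/2-o(1))n}. \tag{8}$$

**Part (a).** By (8), $\gamma(B)\le1/\chi$. Apply Theorem 7 with $n=m-1$.

**Part (b): construction.** Let $n=m-\lceil2\sqrt{m\ln m}\rceil$. By Hoeffding's inequality and a union bound over the columns, we can change the signs of the first $n-1$ rows of $B$ so that their sum $b$ satisfies $\|b\|_\infty\le\sqrt{2n\ln(2n)}$. Changing the corresponding signs in $d$ preserves (8).

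The rows of $M$ form two groups.

- The group $Z$ consists of one or two copies of row $n$, with the number chosen so that $m-|Z|$ is even.
- The group $F$ consists of rows $1,\dots,n-1$ and of $k=m-|Z|-(n-1)$ extra rows.

Then $k\equiv n-1\pmod2$, and $k\ge\|b\|_\infty+2$ for large $m$.

The columns of $M$ are all sign vectors that agree with some column of $B$ outside the extra rows and sum to zero over $F$. By the two conditions on $k$, every column of $B$ has such an extension, and each extension has both signs on the extra rows. We regard $M$ as the feature matrix of $m$ unweighted examples with label $+1$.

Permuting the extra entries of a column gives another column. Differences of columns therefore span all zero-sum vectors supported on the extra rows.

Since $B$ is invertible, some combination of columns equals $1$ on $Z$ and $0$ on rows $1,\dots,n-1$. Its extra entries sum to zero, so they can be cancelled. This gives $\eta$ with $M\eta=\mathbf 1_Z$. Also $M^\top\mathbf 1_F=0$, so $F$ is the hard core. The margins on $F$ always sum to zero, and Jensen's inequality gives $L^\star=|F|/m\ge1/2$.

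**Part (b): number of rounds.** Let $z_t$ be the common margin of the examples in $Z$, so that $E_t=|Z|e^{-z_t}/m$. Let $s$ be the first round with $\varepsilon_s\le3\varepsilon$, and let $t$ be the first with $\varepsilon_t\le\varepsilon$.

Keep $m$ fixed and let $\varepsilon\to0$. Then $s\to\infty$, and Lemma 13 gives
$$\varepsilon_s=(3-o(1))\varepsilon,\qquad z_t-z_s\ge\ln3-o(1),\qquad M_F(\lambda_t-\lambda_s)\to0.$$
Extend $d$ by zeros to all rows of $M$. Then $\|M^\top d\|_\infty=1$, so for small $\varepsilon$,
$$\|\lambda_t-\lambda_s\|_1\ge|\langle d,M(\lambda_t-\lambda_s)\rangle|\ge\chi\ln3-o(1)\ge\chi.$$
Lemma 12 gives $t\ge\chi^2/(18\varepsilon)$. Finally, $\chi^2\ge m^{(1-o(1))m}$ as $m\to\infty$, because $n/m\to1$. $\square$

### A.7 Proof of Theorem 10

By Theorem 7 it suffices to estimate the smallest hereditary width.

Each feature partitions $X$ into *blocks* of points with equal value. For $d\in\mathbb R^X$, a *block sum* is the sum of $d$ over a block. The indicator of a block is half the difference of two stumps, so
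$$|\text{every block sum of }d|\le\|A^\top d\|_\infty. \tag{9}$$
Conversely, every stump is a signed sum of the block indicators of one feature. Hence a set of rows is independent exactly when it supports no non-zero vector whose block sums all vanish.

In each lower bound on $\gamma$ below, $d$ attains the minimum in Definition 1.

**One feature.** The blocks are single points, so (9) gives $1\le n\gamma$. In the other direction, all rows are independent, and the vector with alternating entries $\pm1/n$ has $\|A^\top d\|_\infty\le2/n$. The smallest width is $\Theta(1/n)$.

**Two features.** View the blocks as the vertices of a bipartite graph and the points as its edges. Alternating signs along a cycle give zero block sums. On a forest, zero block sums force the zero vector, as is seen by removing leaves. So the independent sets are the forests.

Delete an edge $x$ from the forest $\operatorname{supp}(d)$, and consider the component that contains its first-feature endpoint. This component has at most $n$ vertices. The total of its first-feature block sums minus the total of its second-feature block sums equals $d_x$. Thus $|d_x|\le n\gamma$ by (9), and $\gamma\ge1/n^2$.

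For the converse we may assume that $n$ is even. Take a path with edges $1,\dots,n$, and let $d_i=(-1)^i\min\{i,n+1-i\}$. Then $\|d\|_1\ge n^2/4$ and $\sum_id_i=0$, and all block sums lie in $\{-1,0,1\}$.

For each feature the block sums total zero. We can therefore order its blocks so that all partial sums lie in $\{0,1\}$. Assigning feature values in these orders gives $\|A^\top d\|_\infty\le2$, so $\gamma\le8/n^2$.

**Three or more features: lower bound on the width.** The point–block incidence matrix has exactly $\nu$ ones in each row, and its rows on $\operatorname{supp}(d)$ are independent. Apply the argument of Lemma 2(b) to this matrix, using (9). This gives $|d_x|\le\nu^{(n-1)/2}\sqrt n\,\gamma$, and hence $\gamma^{-2}\le n^3\nu^{n-1}$.

**Three or more features: an example of small width.** Let $J=\lfloor n/4\rfloor$. For each level $j=0,\dots,J-1$, take four points $a_j,a_j',b_j,b_j'$. The blocks of the third feature are $\{a_j,b_j'\}$ and $\{a_j',b_j\}$. For the first two features, define the following families of blocks:
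$$\begin{aligned}
\mathcal P_0&:\quad \{a_0\},\ \{b_0\},\ \{a_0',b_0'\};\\
\mathcal P_j&:\quad \{a_{j-1},a_{j-1}',b_j\},\ \{b_{j-1},b_{j-1}',a_j\},\ \{a_j',b_j'\}\qquad(1\le j<J);\\
\mathcal P_J&:\quad \{a_{J-1},a_{J-1}',b_{J-1},b_{J-1}'\}.
\end{aligned}$$
Each point of level $j$ lies in one block of $\mathcal P_j$ and in one block of $\mathcal P_{j+1}$. So the families with even index partition the points, and so do those with odd index. These two partitions define the first two features. Any further features are constant.

Suppose that all block sums of a vector $d$ vanish. The two-point blocks force
$$d_{a_j}=d_{a_j'}=-d_{b_j}=-d_{b_j'}=:\tau_j.$$
The three-point blocks force $\tau_j=2\tau_{j-1}$, and the singletons force $\tau_0=0$. Hence all $4J$ rows are independent.

Now take $\tau_j=2^j$. All block sums vanish except those of the two singletons, which are $\pm1$. Therefore $\|A^\top d\|_\infty\le2$, while $\|d\|_1=4(2^J-1)\ge2^{J+1}$. This gives $\gamma\le2^{-J}$, and Theorem 7 completes the proof. $\square$
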